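# Batch Normalization in Deep Linear Networks of Finite Width: Ergodicity and Rank Collapse at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization is credited with preventing rank collapse in deep random networks. For linear networks of width $d$, existing theory gives a lower bound of order $\sqrt d$ on the rank, and orthogonality guarantees that assume the representations never degenerate. It has also been conjectured that the representations form a geometrically ergodic Markov chain. We settle both the rank question and the conjecture for linear networks with Gaussian weights, up to lower-order terms. If the rank of the input batch is below $(2-o(1))\sqrt d$, the chain is geometrically ergodic and obeys a central limit theorem. If it is above $(2+o(1))\sqrt d$, the chain is not ergodic: $(2+o(1))\sqrt d$ singular values survive, and all others vanish exponentially fast, almost surely. A generic batch of size $n$ therefore needs width $(1/4+o(1))n^2$ to keep its rank. We also compute the long-run distance from orthogonality with its leading constant.

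## 1 Introduction

A long product of Gaussian matrices maps every batch of inputs to a matrix that is nearly of rank one [BL85, New86]. This rank collapse is an obstacle to training deep networks, and a leading explanation for the success of batch normalization (BN) [IS15] is that it prevents the collapse [DKB+20, DJB21]. For linear networks of infinite width the explanation is a theorem: the batch becomes orthogonal as the depth grows [YPR+19]. At finite width, every layer adds a sampling error that pushes the batch toward lower rank. In this work, we determine which of these two effects prevails at large depth.

We study a network of width $d$ acting on a batch of size $n$. Its pre-activations $h_\ell\in\mathbb R^{d\times n}$ evolve as
$$
h_{\ell+1}=W_\ell\,\sigma\big(\mathrm{BN}(h_\ell)\big),\qquad \ell\ge0. \tag{1.1}
$$
Here $W_\ell$ is a Gaussian matrix, and $\mathrm{BN}$ replaces each row $x$ by $\sqrt n\,(x-\bar x\mathbf 1)/\|x-\bar x\mathbf 1\|$, where $\bar x$ is the mean of the row. The activation $\sigma$ is the identity, except in Section 4.2. The geometry of the batch is recorded by the trace-one Gram matrix
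$$
\Sigma_\ell:=\frac1{nd}\,\mathrm{BN}(h_\ell)^\top\mathrm{BN}(h_\ell). \tag{1.2}
$$

Three works are closest to ours. Daneshmand et al. [DKB+20] proved, under technical assumptions, that a depth-averaged soft rank is $\Omega(\sqrt d)$ in linear residual networks with weak residual branches. Their experiments suggest the same order without skip connections. Daneshmand, Joudaki and Bach [DJB21] bounded the distance from orthogonality at large depth by $O(n/(\alpha\sqrt d))$, *assuming* that the smallest singular value of the representation stays above $\alpha$. Joudaki, Daneshmand and Bach [JDB23, Assumption 1] obtained finite-width concentration by *assuming* that (1.1) is geometrically ergodic, and conjectured that it is. To our knowledge, neither assumption has been established, and no upper bound matching the $\sqrt d$ lower bound is known.

All three questions are governed by one threshold. Let $m$ be the rank of $\mathrm{BN}(h_0)$, and set
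$$
r_\pm:=2\sqrt d\pm d^{3/8}\log d .
$$
We prove the following.

- For $m\le r_-$, Theorem 2.1 gives a unique stationary distribution, geometric convergence in total variation, and a central limit theorem (CLT) for averages over layers.

- For every batch size, Theorem 3.1 shows that the top $m\wedge\lfloor r_-\rfloor$ eigenvalues of $\Sigma_\ell$ do not degenerate, while all eigenvalues of index at least $r_+$ vanish exponentially fast. Hence the order $\sqrt d$ is tight, its constant is $2$, and the ergodicity conjecture fails for $m\ge r_+$ (Corollary 3.1).

- Theorem 3.2 identifies the long-run value of $\operatorname{tr}\Sigma_\ell^2$, the reciprocal of the soft rank, as $1/r+r/(4d)$ up to an explicit error, where $r=m\wedge2\sqrt d$.

None of these results assumes anything about the trajectory of the chain. The main tool is a Lyapunov function that compares the geometric and harmonic means of the leading eigenvalues. Near degenerate matrices, the leading term of our bound on its drift is independent of the spectrum and changes sign at $2\sqrt d$.

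**More Related Works.** Meterez et al. [MJO+24] used a log-determinant potential to prove orthogonalization for BN with *orthogonal* weights, which leave the spectrum unchanged. Nachum et al. [NBGK24] studied recentering and ReLU without rescaling. For networks without normalization, see [LNR22] for the Gram matrix at depth proportional to width, and [KSK26] for ergodicity of the direction of a single input. The conditional mean of $\Sigma_{\ell+1}$ is the spatial sign covariance matrix of robust statistics, which is known to bring eigenvalues closer together [DTV16]. The passage from drift and minorization to ergodicity and a CLT follows [MT09]; see [YBVE21] for the same scheme applied to constant step size SGD. Logarithmic Lyapunov functions near an invariant boundary are standard in stochastic persistence theory [BS19].

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and $p:=\operatorname{tr}\Sigma^2$. Functions of $\Sigma$ are also viewed as functions of $h$ through (1.2). Depth averages are denoted by $\langle F\rangle_L:=L^{-1}\sum_{\ell<L}F(h_\ell)$. The letters $c,C$ stand for positive absolute constants that may change between lines.

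## 2 Geometric Ergodicity of the Hidden Representations

This section shows that, below the threshold, the chain converges to a stationary distribution on matrices of rank $m$. We begin with the assumptions.

**Assumption 2.1 (Weights).** *The matrices $W_\ell\in\mathbb R^{d\times d}$ are independent, with i.i.d. $\mathcal N(0,1/d)$ entries. The width $d$ exceeds a sufficiently large absolute constant.*

This is the initialization of [DJB21, JDB23]. We take $d$ large enough that $\sqrt d\le r_-\le r_+\le3\sqrt d$.

**Assumption 2.2 (Input).** *The matrix $h_0$ is deterministic and has no constant row.*

This only ensures that $\mathrm{BN}(h_0)$ is defined. Its rank $m$ is at most $d\wedge(n-1)$, with equality for almost every input.

Let $\mathcal R$ be the row space of $\mathrm{BN}(h_0)$. Given $h_\ell$, the rows of $h_{\ell+1}$ are i.i.d. $\mathcal N(0,n\Sigma_\ell)$, so they span $\mathcal R$ almost surely. Centering the rows of $h_0$ does not affect later layers. We may therefore regard $(h_\ell)$ as a Markov chain, with kernel $P$, on
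$$
\mathcal X:=\{h\in\mathbb R^{d\times n}:\text{ the rows of }h\text{ are nonzero and span }\mathcal R\}.
$$
The algebraic rank is $m$ at every finite depth. The question is whether the eigenvalues drift to zero. Sections 2 and 3 also hold, with the same proofs, for the uncentered BN of [DKB+20, DJB21].

Our first result says that each of the leading eigenvalues is repelled from zero.

**Proposition 2.1 (Drift).** *Let Assumptions 2.1 and 2.2 hold, and let $1\le k\le m\wedge r_-$. There are a function $V:\mathcal X\to[1,\infty)$ and constants $s,\eta,b,\kappa>0$ and $\rho\in(0,1)$, depending only on $(d,m,k)$, such that*
$$
(m\lambda_k)^{-s}\le V\le\kappa/\lambda_k,\qquad PV\le\rho V+b\,\mathbb 1\{\lambda_k\ge\eta\}.
$$

The following informal calculation for $k=m$ explains the threshold. On average, normalization multiplies $\lambda_i$ by about $1+2p-2\lambda_i$. Sampling only $d$ neurons multiplies $\operatorname{tr}\Sigma^{-1}$ by about $1+m/d$, and $(\det\Sigma)^{1/m}$ by about $1-m/(2d)$. When $\lambda_m$ is very small, the expected increments are thus approximately
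$$
-2p+\frac md\ \ \text{ for }\log\operatorname{tr}\Sigma^{-1},\qquad 2p-\frac2m-\frac m{2d}\ \ \text{ for }\frac1m\log\det\Sigma .
$$
The unknown quantity $p$ cancels in the sum. What remains is $-2/m+m/(2d)$, which is negative exactly when $m<2\sqrt d$. These approximations fail when a few eigenvalues dominate, since the inverse batch variance then has heavy tails. The proof adds a correction term to handle such states.

**Theorem 2.1 (Ergodicity and CLT).** *Let Assumptions 2.1 and 2.2 hold with $m\le r_-$.*

*(a) The chain has a unique stationary distribution $\pi$ on $\mathcal X$. There are $\kappa'<\infty$ and $\varrho\in(0,1)$, depending only on $(d,m)$, such that*
$$
\|P^\ell(h_0,\cdot)-\pi\|_{\mathrm{TV}}\le\frac{\kappa'\varrho^{\ell}}{\lambda_m(\Sigma_0)} .
$$

*(b) Let $\phi:\mathcal X\to\mathbb R$ be measurable, with $|\phi|$ bounded by a polynomial in $\log(1/\lambda_m)$. From every initial state,*
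$$
\sqrt L\,\big(\langle\phi\rangle_L-\pi(\phi)\big)\xrightarrow{\ d\ }\mathcal N(0,v_\phi^2),
$$
*where $v_\phi^2:=\operatorname{Var}_\pi\phi+2\sum_{\ell\ge1}\operatorname{Cov}_\pi(\phi(h_0),\phi(h_\ell))\in[0,\infty)$.*

Part (b) covers the distance from orthogonality, the log-determinant and the log-condition number. The bound conjectured in [JDB23] has no prefactor depending on the input. Proposition 4.1 shows that such a prefactor is unavoidable.

## 3 Rank of the Deep Representations

We now allow any value of $m$. Section 3.1 counts the eigenvalues that survive at large depth, and Section 3.2 measures how unequal they are.

### 3.1 The limiting rank

**Theorem 3.1 (Limiting rank).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $k\le m\wedge r_-$, then $\sup_\ell\mathbb E[\lambda_k(\Sigma_\ell)^{-s}]<\infty$ for some $s>0$.*

*(b) If $r_+\le k\le m$, then almost surely*
$$
\limsup_{\ell\to\infty}\frac1\ell\log\lambda_k(\Sigma_\ell)\le-\frac{(k-2\sqrt d)^2}{4kd}.
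$$

Part (a) with $k=m$ is a moment form of the non-degeneracy hypothesis of [DJB21]. For $m\ge2$, a deterministic lower bound on $\lambda_m$ is impossible, because the transition density is positive on all of $\mathcal X$. Part (b) shows that the hypothesis fails even in probability once $m\ge r_+$. It also rules out ergodicity.

**Corollary 3.1 (Failure of ergodicity).** *Let Assumptions 2.1 and 2.2 hold with $m\ge r_+$. Every stationary distribution $\mu$ of (1.1) is carried by matrices with $\operatorname{rank}\Sigma<r_+$. Consequently, $\|P^\ell(h_0,\cdot)-\mu\|_{\mathrm{TV}}=1$ for all $\ell$.*

### 3.2 Soft rank and distance from orthogonality

The quantity $1/p=(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$ is the surrogate for the rank used in [DKB+20]. It also measures orthogonality: if $\Pi$ is the projection onto $\mathcal R$, then $\|\Sigma-\Pi/m\|_F^2=p-1/m$.

**Theorem 3.2 (Soft rank).** *Let Assumptions 2.1 and 2.2 hold. Almost surely,*
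$$
\limsup_{L\to\infty}\Big|\langle p\rangle_L-\frac1m-\frac m{4d}\Big|\le Cm^{-3/2}\log d\qquad\text{if }m\le r_-,
$$
$$
\limsup_{L\to\infty}\Big|\langle p\rangle_L-\frac1{\sqrt d}\Big|\le Cd^{-5/8}\log d\qquad\text{if }m>r_- .
$$

For large batches, the harmonic mean of the soft rank over depth is thus $(1+o(1))\sqrt d$, half the number of surviving eigenvalues. For $d^{0.41}\le m\le r_-$, Theorems 2.1 and 3.2 give
$$
\mathbb E_\pi\|\Sigma-\Pi/m\|_F^2=(1+o(1))\,\frac m{4d}.
$$
In this range the root mean square distance from orthogonality is asymptotically $\frac12\sqrt{m/d}$. This is smaller than the conditional bound of [DJB21] by a factor of order at least $\sqrt m$.

## 4 Examples

We first restate the results for generic inputs, and then examine what the conjecture can mean for other activations.

### 4.1 Generic batches

For almost every input, $m=d\wedge(n-1)$. Fix $\epsilon>0$ and let $d$ be large. If $d\ge(1/4+\epsilon)n^2$, the batch keeps its rank and the chain is geometrically ergodic. If $d\le(1/4-\epsilon)n^2$, both properties fail.

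The case $n=d$ separates two standard initializations. With Haar orthogonal weights and uncentered BN, a full-rank batch becomes orthogonal [MJO+24]. With Gaussian weights, only a fraction $(2+o(1))/\sqrt d$ of its singular values survive.

### 4.2 Nonlinear activations

Let $\mathcal H$ be the set of $d\times n$ matrices with no constant row. Call $\sigma$ *admissible* if it is continuous and maps every vector of mean zero and variance one to a nonconstant vector. Then (1.1) is a well-defined chain on $\mathcal H$. The identity, ReLU, tanh, sigmoid, SELU and CELU are admissible, since each satisfies $\sigma(x)<\sigma(y)$ for $x<0<y$.

**Proposition 4.1.** *Let $n\ge3$, and let the weights be Gaussian, with any width $d$.*

*(a) For admissible $\sigma$, there is no probability measure $\mu$ on $\mathcal H$ and sequence $\delta_\ell\to0$ such that $\|P^\ell(h,\cdot)-\mu\|_{\mathrm{TV}}\le\delta_\ell$ for almost every $h$.*

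*(b) For ReLU, $\Sigma_\ell$ almost surely has rank one for all large $\ell$.*

The conjecture is therefore false for every admissible activation if convergence is required to be uniform in the input. The collapse in (b) is proved through events of probability $6^{-d}$ per layer, so it says nothing about practical depths.

## 5 Discussions

We have shown that a deep Gaussian linear network with BN sustains about $2\sqrt d$ directions, and that this number separates geometric ergodicity from rank collapse.

**Remaining questions.** Our results leave the following open.

- The behavior inside the window $(r_-,r_+)$ is not determined, and the rate $\varrho$ in Theorem 2.1 is not explicit.
- Theorem 3.2 agrees with a Marchenko–Pastur law of ratio $m^2/(4d)$ for the spectrum of $m\Sigma$. The lower edge of that law reaches zero at $m=2\sqrt d$. We conjecture that it is the limiting law, but we have only computed the second moment.
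- We do not know whether Theorem 2.1 holds for general smooth activations, or whether the constant $2$ persists with skip connections.

## A Proofs for Sections 2, 3 and 4

### A.1 Preliminaries and Additional Notation

Fix the current state $\Sigma$, and identify $\mathcal R$ with $\mathbb R^m$ through an orthonormal eigenbasis of $\Sigma$. The rows of the next layer are $\sqrt n\,\Sigma^{1/2}g^{(t)}$, where $g^{(1)},\dots,g^{(d)}$ are independent standard Gaussian vectors. These rows are already centered, so the next Gram matrix is
$$
\Sigma'=\Sigma^{1/2}M\Sigma^{1/2},\qquad M:=\frac1d\sum_{t=1}^d\frac{g^{(t)}g^{(t)\top}}{S_t},\qquad S_t:=\sum_{i=1}^m\lambda_i\big(g_i^{(t)}\big)^2. \tag{A.1}
$$
Let $(g,S)$ be a generic copy of $(g^{(t)},S_t)$. Then
$$
\mathbb ES=1,\qquad\operatorname{Var}S=2p,\qquad\|S-1\|_{L^8}\le C\sqrt p,\qquad\mathbb ES^{-1/4}\le\mathbb E|g_1|^{-1/2}\le C. \tag{A.2}
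$$
The third bound is Rosenthal's inequality, and the last follows from convexity of $x^{-1/4}$.

For a function $F$ of the spectrum, define its drift by $\mathcal LF(\Sigma):=\mathbb EF(\Sigma')-F(\Sigma)$. For $1\le k\le m$, put
$$
e_k:=\sum_{|I|=k}\prod_{i\in I}\lambda_i,\qquad f_k:=\sum_{i\le k}\frac1{\lambda_i},\qquad\varepsilon_k:=(k\wedge\sqrt d)^{-3/2}.
$$
Note that $\lambda_k^k\le e_k\le1$. For fixed $k$, the weights $q_I:=e_k^{-1}\prod_{i\in I}\lambda_i$ form a probability distribution on the $k$-subsets of $\{1,\dots,m\}$. Set
$$
q_i:=\sum_{I\ni i}q_I,\qquad\tau_k:=1-\sum_iq_i\lambda_i,
$$
and note that $\sum_iq_i=k$. Write $M_I$ for the principal submatrix of $M$ indexed by $I$. Since $e_k$ is the sum of the principal $k\times k$ minors,
$$
\frac{e_k(\Sigma')}{e_k(\Sigma)}=\sum_{|I|=k}q_I\det M_I. \tag{A.3}
$$

We use two published results.

**Fact A.1** ([MT09, Theorems 15.0.1, 16.0.1 and 17.0.1]). *Let $P$ be a Markov kernel on an open subset of a Euclidean space, with an everywhere positive transition density. Suppose that $PV\le\rho V+b\mathbb 1_{\mathcal C}$, where $1\le V<\infty$ and $\rho<1$. Suppose also that $P(x,\cdot)\ge\zeta\nu$ for all $x\in\mathcal C$, where $\zeta>0$ and $\nu$ is a probability measure. Then $P$ has a unique stationary distribution $\pi$, and $\|P^\ell(x,\cdot)-\pi\|_{\mathrm{TV}}\le\kappa V(x)\varrho^\ell$ for some $\kappa<\infty$ and $\varrho<1$. Moreover, the CLT in Theorem 2.1(b) holds whenever $\phi^2/V$ is bounded.*

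**Fact A.2** ([Ver18, Theorem 4.6.1 and its proof]). *Let $N$ be the empirical second-moment matrix of $d$ i.i.d. centered isotropic vectors in $\mathbb R^k$, whose sub-Gaussian norm is at most an absolute constant. For $u\ge0$, with probability at least $1-2e^{-u^2}$, we have $\|N-\mathrm{Id}\|\le\delta\vee\delta^2$, where $\delta=C(\sqrt k+u)/\sqrt d$.*

The weights $q_I$ are those of volume sampling, and part (c) of the next lemma is the estimate of [DRVW06].

**Lemma A.1.** *For $1\le k\le m$: (a) $q_1\ge\dots\ge q_m$; (b) $\sum_iq_i\lambda_i\le1\wedge kp$; (c) $0\le\tau_k\le m^2\lambda_{k+1}$.*

*Proof.* Let superscripts denote omitted variables. For $i<j$, we have $q_i-q_j=(\lambda_i-\lambda_j)e_{k-1}^{(i,j)}/e_k\ge0$, which is (a).

The ratio $q_i/\lambda_i=e_{k-1}^{(i)}/e_k$ is nondecreasing in $i$, while $\lambda_i$ is nonincreasing. Chebyshev's sum inequality with probability weights $\lambda_i$ gives $\sum_iq_i\lambda_i\le(\sum_iq_i)(\sum_i\lambda_i^2)=kp$. Since also $q_i\le1$, part (b) follows.

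Finally, $\tau_k=\sum_Iq_I\sum_{i\notin I}\lambda_i=(k+1)e_{k+1}/e_k$, with $e_{m+1}=0$. Removing the largest index from each $(k+1)$-set shows that $e_{k+1}\le e_k\sum_{i>k}\lambda_i$. This gives (c). ∎

**Lemma A.2.** *Fix $m\le d$, and let $Z:=\log(\|M\|\vee\|M^{-1}\|)$. Then $\sup_\Sigma\mathbb Ee^{Z/8}<\infty$. If $F$ is a linear combination of the functions $\log e_k$ and $\log f_k$, then $|F(\Sigma')-F(\Sigma)|\le C_FZ$ for a constant $C_F$, and*
$$
\langle\mathcal LF\rangle_L-F(\Sigma_L)/L\to0\quad\text{almost surely}. \tag{A.4}
$$

*Proof.* Let $G$ be the $d\times m$ matrix with rows $g^{(t)}$. Since $S_t\le\|G\|_F^2$,
$$
\|M\|\le\|G\|_F^2\max_tS_t^{-1},\qquad\|M^{-1}\|\le d\,\|G\|_F^2\operatorname{tr}\big[(G^\top G)^{-1}\big].
$$
Each diagonal entry of $(G^\top G)^{-1}$ has the law of $1/\chi^2_{d-m+1}$, which has a finite moment of order $1/4$. The first claim now follows from (A.2) and the Cauchy–Schwarz inequality.

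By (A.1), $e^{-Z}\Sigma\preceq\Sigma'\preceq e^Z\Sigma$, so each $\log\lambda_i$ changes by at most $Z$. This proves the second claim. The martingale differences $F(\Sigma_{\ell+1})-F(\Sigma_\ell)-\mathcal LF(\Sigma_\ell)$ are therefore bounded in $L^2$, and (A.4) follows from the martingale strong law. ∎

### A.2 One-Layer Estimates

The weight $1/S$ may have infinite mean, so for lower bounds on $M$ we truncate it. Let $\omega(x):=x^{-1}\wedge2$, which is $4$-Lipschitz, and define
$$
a_i:=\mathbb E[g_i^2/S],\qquad b_i:=\mathbb E[g_i^2\,\omega(S)],\qquad b_0:=\mathbb E\,\omega(S).
$$
We adopt the convention $\lambda_0:=0$. The first estimate describes the mean effect of normalization.

**Lemma A.3.** *For every $\Sigma$ and $0\le i\le m$:*

*(a) $2/7\le b_i\le2$ and $b_0/b_i\le1+28\lambda_i$;*

*(b) $\log b_0\ge cp$;*

*(c) $\log b_i\ge2p-2\lambda_i-Cp^{3/2}$;*

*(d) if $p\le1/36$ and $i\ge1$, then $\log a_i\le2p-2\lambda_i+8\lambda_i^2+Cp^{3/2}$.*

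*Proof.* Size-biasing a $\chi^2_1$ variable gives a $\chi_3^2$ variable. Let $Y:=S+\lambda_i\chi$, with $\chi\sim\chi^2_2$ independent of $S$. Then $b_i=\mathbb E\,\omega(Y)$ and, for $i\ge1$, $a_i=\mathbb EY^{-1}$. Since $\lambda_i\le\sqrt p$, the variable $X:=Y-1$ satisfies
$$
\mathbb EX=2\lambda_i,\qquad\mathbb EX^2=2p+8\lambda_i^2,\qquad\|X\|_{L^6}\le C\sqrt p .
$$

(a) We have $\omega(x)\ge1/(x+1/2)$, so Jensen's inequality gives $b_i\ge1/(3/2+2\lambda_i)\ge2/7$. The Lipschitz bound gives $b_0-b_i\le8\lambda_i\le28\lambda_ib_i$.

(b) For all $x>0$, $\omega(x)\ge2-x+(x-1)_+^2/x$. By Cauchy–Schwarz and $\mathbb ES=1$,
$$
b_0-1\ge\mathbb E\frac{(S-1)_+^2}S\ge\big(\mathbb E(S-1)_+\big)^2=\tfrac14\big(\mathbb E|S-1|\big)^2 .
$$
Hölder's inequality and (A.2) give $(\mathbb E|S-1|)^2\ge(2p)^3/\mathbb E(S-1)^4\ge cp$. Since $p\le1$, the claim follows.

(c) We use the identity
$$
Y^{-1}=1-X+X^2-X^3/Y. \tag{A.5}
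$$
It gives $\omega(Y)\ge1-X+X^2-2|X|^3$ when $Y\ge1/2$. This inequality also holds when $Y<1/2$, because then $X^2\le2|X|^3$ and $1-X\le2$. Taking expectations,
$$
b_i\ge1+2p-2\lambda_i+8\lambda_i^2-Cp^{3/2}.
$$
On the other hand, $e^{2p-2\lambda_i}\le1+2p-2\lambda_i+2\lambda_i^2+Cp^{3/2}$. Together with (a), this gives $e^{2p-2\lambda_i}\le b_i(1+Cp^{3/2})$.

(d) All eigenvalues are at most $1/6$, so concavity gives $\log(1+2u\lambda_j)\ge6\lambda_j\log(1+u/3)$ for $u\ge0$. Hence
$$
\mathbb EY^{-2}\le\mathbb ES^{-2}=\int_0^\infty u\prod_j(1+2u\lambda_j)^{-1/2}\,du\le\int_0^\infty\frac{u\,du}{(1+u/3)^3}=\frac92 .
$$
By Cauchy–Schwarz, $\mathbb E[|X|^3/Y]\le Cp^{3/2}$. Now take expectations in (A.5) and use $\log x\le x-1$. ∎

The second estimate describes the effect of sampling. For a $k$-set $I$, let $B:=\operatorname{diag}(b_i)_{i\in I}$ and
$$
y^{(t)}:=\sqrt{\omega(S_t)}\,B^{-1/2}g^{(t)}_I,\qquad N:=\frac1d\sum_{t=1}^dy^{(t)}y^{(t)\top}.
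$$
The variable $S$ is invariant under sign changes of the coordinates of $g$, so the $y^{(t)}$ are centered and isotropic. Their sub-Gaussian norm is at most $C$, because $\omega\le2$ and $b_i\ge2/7$. Moreover,
$$
M_I\succeq B^{1/2}NB^{1/2}. \tag{A.6}
$$

**Lemma A.4.** *Let $k\le m\wedge2\sqrt d$, and set $\xi:=k\sqrt p/d+(k/d)^{3/2}+1/d$. For every $k$-set $I$ and every $i\in I$,*
$$
\mathbb E(N^{-1})_{ii}\le1+\frac kd+C\xi,\qquad\frac1k\,\mathbb E\log\det N\ge-\frac k{2d}-C\xi .
$$
*Furthermore, $\xi\le3k/d$ and $\xi\le C(p^{3/2}+\varepsilon_k)$.*

*Proof.* Let $R:=N-\mathrm{Id}$, so that $\mathbb ER=0$. From $|\omega(S)-1|\le4|S-1|$ and $\omega\le2$, Cauchy–Schwarz gives
$$
b_i=1+O(\sqrt p),\qquad\mathbb E[g_i^2g_j^2\,\omega(S)^2]=\mathbb E[g_i^2g_j^2]+O(\sqrt p).
$$
Using also $b_i\ge2/7$, we obtain
$$
\mathbb E(R^2)_{ii}=\frac1d\Big(\sum_{j\in I}\frac{\mathbb E[g_i^2g_j^2\,\omega(S)^2]}{b_ib_j}-1\Big)\le\frac kd+C\xi. \tag{A.7}
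$$

We next bound the third-order terms. By Fact A.2, $\mathbb E\|R\|^6\le C(k/d)^3$ and $\mathbb P(\|R\|>1/2)\le2e^{-cd}$. Let $G_I$ be the $d\times k$ matrix with rows $g_I^{(t)}$. Since $1/\omega(x)\le1+x$,
$$
\|N^{-1}\|\le2d\Big(1+\sum_tS_t\Big)\operatorname{tr}\big[(G_I^\top G_I)^{-1}\big].
$$
The trace is a sum of $k$ variables with law $1/\chi^2_{d-k+1}$, so its $L^8$ norm is at most $C$. By (A.2), the $L^4$ norm of $\|N^{-1}\|$ is at most $Cd^2$. On the event $\|R\|\le1/2$ we have $\|N^{-1}\|\le2$, and therefore $\mathbb E\|N^{-1}\|^2\le4+Cd^4e^{-cd}\le C$. By Cauchy–Schwarz,
$$
\mathbb E\big[\|R\|^3(1\vee\|N^{-1}\|)\big]\le C(k/d)^{3/2}. \tag{A.8}
$$

The two main claims follow by inserting (A.7) and (A.8) into
$$
N^{-1}=\mathrm{Id}-R+R^2-N^{-1}R^3
$$
and into the following scalar bound, applied to the eigenvalues of $N$:
$$
\log x\ge(x-1)-\tfrac12(x-1)^2-|x-1|^3(1\vee x^{-1}).
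$$
The bound $\xi\le3k/d$ is immediate. The last bound follows from $k\sqrt p/d\le p^{3/2}+(k/d)^{3/2}$ and $\varepsilon_k\ge d^{-3/4}$. ∎

Combining the two effects gives the drift inequalities.

**Lemma A.5.** *For all $1\le k\le m$,*
$$
\tfrac1k\mathcal L\log e_k\le2p-\frac2k-\frac k{2d}+\frac{7\tau_k}k+C\big(p^{3/2}\log d+\varepsilon_k\big). \tag{A.9}
$$
*If in addition $k\le2\sqrt d$, then*
$$
\tfrac1k\mathcal L\log e_k\ge2p-\frac2k-\frac k{2d}-C\big(p^{3/2}+\varepsilon_k\big), \tag{A.10}
$$
$$
\tfrac1k\mathcal L\log e_k\ge\max\Big\{-Cp^{3/2},\ cp-\frac Ck\Big\}-\frac{Ck}d, \tag{A.11}
$$
$$
\mathcal L\log f_k\le-2p+\frac kd+28k\lambda_k+C\big(p^{3/2}+\varepsilon_k\big), \tag{A.12}
$$
$$
\mathcal L\log f_k\le-cp+\frac{Ck}d+28k\lambda_k. \tag{A.13}
$$

*Proof.* **Step 1: the upper bound (A.9).** For i.i.d. square-integrable vectors $x_1,\dots,x_d\in\mathbb R^k$, the Cauchy–Binet formula gives the classical identity [vdV65]
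$$
\mathbb E\det\Big(\frac1d\sum_tx_tx_t^\top\Big)=\prod_{j=0}^{k-1}\Big(1-\frac jd\Big)\det\mathbb E[x_1x_1^\top]. \tag{A.14}
$$
The product is at most $e^{-k(k-1)/(2d)}$.

Suppose first that $p\le1/36$. By sign symmetry, $\mathbb EM=\operatorname{diag}(a_i)$. Then (A.3), (A.14) and Lemma A.3(d) give
$$
\mathbb E\frac{e_k(\Sigma')}{e_k(\Sigma)}\le\exp\Big(-\frac{k(k-1)}{2d}+2kp-2+8p+Ckp^{3/2}\Big)\sum_Iq_I\exp\Big(2\sum_{i\notin I}\lambda_i\Big).
$$
Since $e^{2x}\le1+7x$ on $[0,1]$, the last sum is at most $1+7\tau_k$. Apply Jensen's inequality to the logarithm and divide by $k$. Using $p/k\le p^{3/2}+k^{-3}$, we obtain (A.9).

Suppose now that $p>1/36$. We have $M\preceq(\max_tS_t^{-1})\,d^{-1}\sum_tg^{(t)}g^{(t)\top}$. By (A.2),
$$
\mathbb E\log\max_tS_t^{-1}\le4\log\big(d\,\mathbb ES^{-1/4}\big)\le C\log d .
$$
With (A.3), (A.14) and Jensen's inequality, this gives $k^{-1}\mathcal L\log e_k\le C\log d$. That bound implies (A.9), because $p^{3/2}\ge1/216$ and $2/k+k/(2d)\le3$.

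**Step 2: the lower bounds (A.10) and (A.11).** By (A.3), concavity of the logarithm, (A.6) and Lemma A.4,
$$
\tfrac1k\mathcal L\log e_k\ge\frac1k\sum_Iq_I\,\mathbb E\log\det M_I\ge\frac1k\sum_iq_i\log b_i-\frac k{2d}-C\xi .
$$
By Lemma A.3(c) and Lemma A.1(b), the first term on the right is at least
$$
2p-\frac2k(1\wedge kp)-Cp^{3/2}.
$$
This proves (A.10) and the first bound in (A.11). By Lemma A.3(a,b), we also have $\log b_i\ge cp-28\lambda_i$. The same term is therefore at least $cp-28/k$, which proves the second bound in (A.11).

**Step 3: the bounds (A.12) and (A.13).** Take $I=\{1,\dots,k\}$. Cauchy interlacing and (A.6) give
$$
f_k(\Sigma')\le\operatorname{tr}\big[(\Sigma'_I)^{-1}\big]\le\sum_{i\le k}\frac{(N^{-1})_{ii}}{\lambda_ib_i}.
$$
By Lemma A.3(a) and $f_k\ge1/\lambda_k$,
$$
\sum_{i\le k}\frac1{\lambda_ib_i}\le\frac{f_k+28k}{b_0}\le\frac{f_k\,(1+28k\lambda_k)}{b_0}.
$$
Jensen's inequality and Lemma A.4 now yield
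$$
\mathcal L\log f_k\le-\log b_0+28k\lambda_k+\frac kd+C\xi .
$$
Lemma A.3(c) with $i=0$ gives (A.12), and Lemma A.3(b) gives (A.13). ∎

The error $p^{3/2}\log d$ in (A.9) is not small when a few eigenvalues dominate. In such states the low-order polynomials $e_j$ grow quickly, and the next lemma uses this growth to cancel the error.

**Lemma A.6 (Correction term).** *For each $k\le m$, there is a nonnegative combination $K_k$ of the functions $-\log e_j$, $j\le k$, such that*
$$
\mathcal LK_k\le-cp^{3/2}+C\varepsilon_k .
$$
*In particular, $K_k\ge0$.*

*Proof.* Let $c_1,C_1$ be the constants in (A.11), and let $J:=k\wedge\sqrt d$. Let $j_0$ be an absolute power of two, chosen below. Define
$$
K_k:=-\sum_jj^{-3/2}\log e_j,
$$
where $j$ ranges over the powers of two in $[j_0,J]$. Put $j_*:=2C_1/(c_1p)$. We use the first bound in (A.11) for $j<j_*$ and the second for $j\ge j_*$. Since $\sum_jj^{1/2}/d\le CJ^{1/2}/d\le C\varepsilon_k$,
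$$
\mathcal LK_k\le C_1p^{3/2}\sum_{j<j_*}j^{-1/2}-\frac{c_1p}2\sum_{j\ge j_*}j^{-1/2}+C\varepsilon_k .
$$
The first sum is at most $4j_0^{-1/2}$. There are three cases.

- If $J<2(j_0\vee j_*)$, then $p\le C/J$. Hence $p^{3/2}\le C\varepsilon_k$, and the claim follows.
- If $J\ge2j_0$ and $j_*\le j_0$, the first sum is empty and the second contains $j_0$. The claim follows from $p\ge p^{3/2}$.
- If $J\ge2j_*$ and $j_*>j_0$, the second sum contains some $j\le2j_*$. It therefore contributes at most $-c_2p^{3/2}$, where $c_2:=c_1^{3/2}/(4\sqrt{C_1})$. The claim follows once $j_0$ is chosen so that $4C_1j_0^{-1/2}\le c_2/2$. ∎

### A.3 Proofs of Proposition 2.1 and Theorem 2.1

*Proof of Proposition 2.1.* **Step 1: a logarithmic drift.** We construct a function $H$ and constants $\delta,\eta>0$ such that
$$
\mathcal LH\le-\delta\quad\text{whenever }\lambda_k<\eta. \tag{A.15}
$$
Let $c_0\in(0,1)$ be a small absolute constant.

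If $k\le c_0\sqrt d$, take $H:=\log f_k$. When $\lambda_k\le1/(2m)$, the top $k$ eigenvalues sum to at least $1/2$, so $p\ge1/(4k)$. By (A.13),
$$
\mathcal LH\le-\frac c{4k}+\frac{Cc_0^2}k+28k\lambda_k .
$$
Fixing $c_0$ small enough and then choosing $\eta$ small gives (A.15).

If $c_0\sqrt d<k\le r_-$, take
$$
H:=\log f_k+\frac1k\log e_k+A(\log d)K_k,
$$
where $A$ is a large absolute constant. Add (A.12), (A.9), and $A\log d$ times the bound of Lemma A.6. The terms $\pm2p$ cancel. For large $A$, the total coefficient of $p^{3/2}$ is negative. Using $\varepsilon_k\le Cd^{-3/4}$ and Lemma A.1(c), we obtain
$$
\mathcal LH\le-\frac2k+\frac k{2d}+Cd^{-3/4}\log d+Cm^2\lambda_k .
$$
Moreover,
$$
\frac2k-\frac k{2d}=\frac{(2\sqrt d-k)(2\sqrt d+k)}{2kd}\ge\frac{2\sqrt d-k}d\ge d^{-5/8}\log d .
$$
For large $d$ this is more than twice the term $Cd^{-3/4}\log d$. Thus (A.15) holds for small $\eta$.

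**Step 2: the size of $H$.** We have $f_k\ge1/\lambda_k$, $e_k\ge\lambda_1\lambda_k^{k-1}$ and $\lambda_1\ge1/m$. In both cases, therefore,
$$
H\ge\frac1k\log\frac{\lambda_1}{\lambda_k}\ge0\vee\frac1k\log\frac1{m\lambda_k}.
$$
Also $f_k\le k/\lambda_k$, and $\lambda_k^j\le e_j\le1$ for $j\le k$. Hence $H\le A'(1+\log(1/\lambda_k))$ for some $A'$ depending on $(d,k)$.

**Step 3: exponentiation.** Let $V:=e^{\theta H}$. By Lemma A.2 and the inequality $e^x\le1+x+x^2e^{|x|}$, there is $A''<\infty$ such that, for all sufficiently small $\theta>0$ and all states,
$$
PV\le\big(1+\theta\,\mathcal LH+A''\theta^2\big)V .
$$
Choose such a $\theta$ with $A''\theta\le\delta/2$, $\theta\delta<1$ and $\theta A'\le1$. On $\{\lambda_k<\eta\}$ we then have $PV\le(1-\theta\delta/2)V$. On $\{\lambda_k\ge\eta\}$, both $V$ and $\mathcal LH$ are bounded, so $PV$ is bounded. Step 2 gives the stated bounds on $V$, with $s=\theta/k$. ∎

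*Proof of Theorem 2.1.* The set $\mathcal X$ is open and of full measure in $\mathcal R^d$, and $P(h,\cdot)=\mathcal N(0,n\Sigma)^{\otimes d}$ has a positive density on it. On $\mathcal C:=\{\lambda_m\ge\eta\}$ we have $\eta\,\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$ on $\mathcal R$. Comparing Gaussian densities gives
$$
P(h,\cdot)\ge\eta^{md/2}\,\mathcal N(0,n\eta\,\mathrm{Id})^{\otimes d},\qquad h\in\mathcal C .
$$
Apply Fact A.1 with the function $V$ of Proposition 2.1 for $k=m$. The upper bound on $V$ gives (a). The lower bound shows that $\phi^2/V$ is bounded, which gives (b). ∎

### A.4 Proofs of Theorem 3.1, Corollary 3.1 and Theorem 3.2

Throughout, $r:=m\wedge2\sqrt d$, and all limits hold almost surely. We first bound the depth averages of $p$ from above.

**Lemma A.7.** *We have*
$$
\limsup_L\langle p^{3/2}\rangle_L\le Cr^{-3/2},\qquad\limsup_L\langle p\rangle_L\le\frac1r+\frac r{4d}+Cr^{-3/2}.
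$$

*Proof.* Let $k:=\lfloor r\rfloor$, so that $\varepsilon_k\le Cr^{-3/2}$. Since $K_k\ge0$, (A.4) gives $\liminf_L\langle\mathcal LK_k\rangle_L\ge0$. The first bound then follows from Lemma A.6.

Since $\log e_k\le0$, (A.4) gives $\limsup_L\langle\mathcal L\log e_k\rangle_L\le0$. Average (A.10) over depth, and use the first bound together with $1/k-1/r\le2/r^2$. This gives the second bound. ∎

*Proof of Theorem 3.1.* (a) Iterating Proposition 2.1 gives $\mathbb EV(h_\ell)\le V(h_0)+b/(1-\rho)$, and $V\ge(m\lambda_k)^{-s}$. For later use, we note that Markov's inequality and the Borel–Cantelli lemma then yield
$$
\ell^{-1}\log\lambda_k(\Sigma_\ell)\to0\qquad\text{for }k\le m\wedge r_-. \tag{A.16}
$$

(b) Here $r=2\sqrt d$, so Lemma A.7 gives $\limsup_L\langle p\rangle_L\le d^{-1/2}+Cd^{-3/4}$. We argue by downward induction on $k$, from $m$ to $\lceil r_+\rceil$.

At each stage $\lambda_{k+1}(\Sigma_\ell)\to0$. This is trivial for $k=m$, and follows from the induction hypothesis otherwise. By Lemma A.1(c), $\tau_k(\Sigma_\ell)\to0$. Average (A.9) over depth, and apply (A.4) and Lemma A.7, to get
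$$
\begin{aligned}
\limsup_L\frac{\log e_k(\Sigma_L)}{kL}&\le\frac2{\sqrt d}-\frac2k-\frac k{2d}+Cd^{-3/4}\log d\\
&=-\frac{(k-2\sqrt d)^2}{2kd}+Cd^{-3/4}\log d .
\end{aligned}
$$
The fraction $(k-2\sqrt d)^2/(2kd)$ increases with $k$ for $k>2\sqrt d$. For $k\ge r_+$, it is therefore at least $\frac16d^{-3/4}\log^2d$. For large $d$, this is more than twice the error term. Since $\lambda_k\le e_k^{1/k}$, the claim holds for $k$, which completes the induction. ∎

*Proof of Corollary 3.1.* Let $k:=\lceil r_+\rceil$. From every initial state in $\mathcal H$, we have $\lambda_k(\Sigma_\ell)\to0$. Indeed, this follows from Theorem 3.1(b) if the initial rank is at least $k$, and otherwise $\lambda_k$ is identically zero.

Under a stationary distribution $\mu$, the law of $\lambda_k(\Sigma_\ell)$ does not depend on $\ell$. Hence $\mu(\lambda_k=0)=1$. In contrast, $P^\ell(h_0,\{\lambda_k>0\})=1$, because the rank equals $m\ge k$ at every finite depth. ∎

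*Proof of Theorem 3.2.* **Upper bounds.** These follow from Lemma A.7. In the case $m>r_-$, we also use
$$
\frac1r+\frac r{4d}=\frac1{\sqrt d}+\frac{(2\sqrt d-r)^2}{4rd}\le\frac1{\sqrt d}+Cd^{-3/4}\log^2d .
$$

**Lower bounds.** Let $k:=m\wedge\lfloor r_-\rfloor$, so that $\varepsilon_k\le Cr^{-3/2}$. By (A.16) and $\lambda_k^k\le e_k\le1$, we have $L^{-1}\log e_k(\Sigma_L)\to0$. Averaging (A.9), and using (A.4) and Lemma A.7, gives
$$
\liminf_L\langle p\rangle_L\ge\frac1k+\frac k{4d}-\frac7{2k}\limsup_\ell\tau_k(\Sigma_\ell)-Cr^{-3/2}\log d. \tag{A.17}
$$
If $m\le r_-$, then $k=m$ and $\tau_k=0$, which proves the claim.

Otherwise, let $k':=m\wedge\lfloor r_+\rfloor$. For $k'<i\le m$, the eigenvalue $\lambda_i(\Sigma_\ell)$ decays exponentially by Theorem 3.1(b). In view of (A.16), we also have $q_i\le\lambda_i/\lambda_k^k\to0$ for these $i$. By Lemma A.1(a) and Chebyshev's sum inequality,
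$$
1-\tau_k\ge\sum_{i\le k'}q_i\lambda_i\ge\frac1{k'}\Big(\sum_{i\le k'}q_i\Big)\Big(\sum_{i\le k'}\lambda_i\Big)\longrightarrow\frac k{k'} .
$$
Thus $\limsup_\ell\tau_k(\Sigma_\ell)\le1-k/k'\le Cd^{-1/8}\log d$. Substituting this into (A.17), and using $1/k+k/(4d)\ge d^{-1/2}$, completes the proof. ∎

### A.5 Proof of Proposition 4.1

Two columns that are equal at some layer remain equal at all later layers.

(a) Suppose that $\mu$ and $(\delta_\ell)$ exist. Fix $i\ne j$, and let $\psi(h):=1\wedge\|h_{\cdot i}-h_{\cdot j}\|$. For each $h\in\mathcal H$, the trajectory from $h$ almost surely stays in the open set $\mathcal H$. The map $h_0\mapsto h_\ell$ is then continuous at $h$, so $P^\ell\psi$ is continuous by dominated convergence.

The bound $|P^\ell\psi-\mu(\psi)|\le\delta_\ell$ holds almost everywhere, and hence on all of $\mathcal H$. Since $n\ge3$, some $h\in\mathcal H$ has equal columns $i$ and $j$, and there $P^\ell\psi(h)=0$. It follows that $\mu(\psi)=0$. This holds for every pair $(i,j)$, so $\mu$-almost every matrix has constant rows. That contradicts $\mu(\mathcal H)=1$.

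(b) Suppose that $X_\ell:=\sigma(\mathrm{BN}(h_\ell))$ has three distinct columns. Given $X_\ell$, the rows of $\mathrm{BN}(h_{\ell+1})$ are i.i.d. and symmetric under $x\mapsto-x$. Among the three corresponding entries of a row, either two are nonpositive or two are nonnegative. By symmetry and a union bound, some fixed pair of these entries is nonpositive with probability at least $1/6$.

With probability at least $6^{-d}$ this occurs in every row, and both columns of $X_{\ell+1}$ vanish. The number of distinct columns then decreases. Almost surely, it is eventually at most two, and from then on the centered batch has rank one. ∎
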